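# Level Set Expansion of M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that every finite level set of an M-convex function of $n$ variables is an expander along the exchange directions. The expansion is at least $n^{-c}$ for an absolute constant $c$, whatever the function, the level and the diameter of the set. Hit-and-run along these directions therefore has spectral gap $n^{-O(1)}$. Given a membership oracle, one point of the set and a binary-encoded bound on its diameter, the points of the set can be sampled almost uniformly and counted approximately in randomized polynomial time.

**Keywords:** M-convex function, level set, matroid, expansion, hit-and-run, approximate counting.

## 1 Result

M-convex functions, due to Murota [16], include valuated matroids, separable convex functions on integral base polyhedra, and optimal costs of network flows; see [17]. Let $V$ be a set of $n\ge2$ elements. We write $\chi_u$ for the $u$-th unit vector and $\|\cdot\|$ for the $\ell_1$-norm, and put $x(S)=\sum_{u\in S}x(u)$ and $\mathrm{supp}^\pm(x)=\{u\mid \pm x(u)>0\}$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty domain $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is *M-convex* if it satisfies

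**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$:
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Put $\mathrm L(f,\alpha)=\{x\in\mathbf Z^V\mid f(x)\le\alpha\}$ and $f[p](x)=f(x)+\langle p,x\rangle$. Shioura showed that M-convexity can be read off from level sets, through the following property of a set $S\subseteq\mathbf Z^V$:

**(EXC)** $\forall x,y\in S$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: $\ x-\chi_u+\chi_v\in S$ or $y+\chi_u-\chi_v\in S$.

**Theorem 1** ([22, Theorem 2]). *A function $f$ with nonempty domain is M-convex if and only if $\mathrm L(f[p],\alpha)$ satisfies (EXC) for all $p\in\mathbf R^V$ and $\alpha\in\mathbf R$.*

Thus level sets are connected by exchanges (see also [18]). A convex body has a much stronger property: it has no bottleneck. This is why its volume can be approximated from a membership oracle [8, 14]. We ask whether level sets of M-convex functions share this property.

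Let $S\subseteq\mathbf Z^V$ be finite. A *chord* of $S$ in direction $\{u,v\}$ is a nonempty intersection of $S$ with a line $x+\mathbf Z(\chi_u-\chi_v)$. For $A\subseteq S$ define
$$\partial_S(A)=\sum_C\min\{|C\cap A|,\ |C\setminus A|\},$$
where $C$ ranges over all chords in all directions. The property (EXC) by itself does not exclude a bottleneck:

**Example.** Let $\mathcal I\subseteq 2^E$ be closed under taking subsets. Then $S=\{(\chi_I,\chi_{E\setminus I})\mid I\in\mathcal I\}$ satisfies (EXC): take for $v$ the other copy of $u$. Suppose $\mathcal I=2^{E_1}\cup2^{E_2}$ for disjoint $k$-sets $E_1,E_2$, and let $A$ correspond to the nonempty subsets of $E_1$. Then $|A|=2^k-1$ and $|S\setminus A|=2^k$, but $\partial_S(A)=k$. □

We show that this never happens for a level set of an M-convex function.

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $f$ is M-convex and $L=\mathrm L(f,\alpha)$ is finite, then*
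$$\partial_L(A)\ge n^{-c}\min\{|A|,\ |L\setminus A|\}\qquad(\forall A\subseteq L).$$

One step of *hit-and-run* on $L$ picks a direction $\{u,v\}$ uniformly and moves to a uniform point of the chord through the current point (cf. [24]).

**Corollary 3.** *Let $L$ be a finite nonempty level set of an M-convex function, and let $0<\varepsilon<1/2$.*

*(i) Hit-and-run on $L$ has spectral gap at least $n^{-O(1)}$. From any start, it is within total variation distance $\varepsilon$ of uniform after $n^{O(1)}\log(|L|/\varepsilon)$ steps.*

*(ii) Suppose we are given a membership oracle for $L$, a point $x_0\in L$, and an integer $R$ with $L\subseteq x_0+[-R,R]^V$. Then $|L|$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the encoding length of $(x_0,R)$ and in $1/\varepsilon$.*

Part (ii) is the analogue, for M-convex functions, of the theorem of Dyer, Frieze and Kannan [8]. An M$^\natural$-convex function becomes M-convex when a slack coordinate is added. Hence the results cover, for example, the following sets whenever they are finite:

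- the integer points of an integral polymatroid whose separable convex cost is within a budget;
- the supply vectors that a network with convex arc costs can route within a budget;
- the bundles whose gross-substitutes utility reaches a threshold.

Two special cases of Theorem 2 are well known. Morris and Sinclair [15] proved expansion for 0-1 knapsack solutions. Anari, Liu, Oveis Gharan and Vinzant [1] proved it for matroid bases. Integer knapsack solutions can be counted approximately by dynamic programming [7].

For polymatroids, Chen and Wang [6] treat Poisson weights, with a mixing time that grows with the rank. Counting algorithms are also known for the common bases of two matroids [5], and of two integral polymatroids with binary capacities [21]. The latter includes approximate counting for a single integral base polyhedron given by its rank function. None of these results covers level sets of general M-convex functions. The bounds for coordinate hit-and-run in a convex body [11, 12, 20] depend on how well the body is rounded, whereas Theorem 2 needs no rounding.

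The proof has two parts. The first treats level sets of small diameter. It rests on the Lorentzian property of Brändén and Huh [3] and on the Bochner method [2, 4], applied to one-forms as in [13]. It also uses a cooling schedule of the kind in [25], and conditioning on one coordinate at a time as in [10]. The second part removes the diameter by comparing the level set with a log-concave function of continuous variables.

## 2 Proof of Theorem 2

We begin with the tools. A *root* is a vector $\chi_u-\chi_v$ with $u\ne v$. Two points are *adjacent* if they differ by a root. A *box* is a product of integer intervals. Restricting $f$ to a box that contains $L$, we may assume that $\mathrm{dom}\,f$ is finite.

The following facts are known for an M-convex function $f$ with finite domain.

**(F1)** [17, Chapter 6] The sum $x(V)$ is constant on $\mathrm{dom}\,f$. The indicator functions of $\mathrm{dom}\,f$ and $\arg\min f$ are M-convex. M-convexity is preserved by translation, by positive scaling, by adding a separable convex function, and by restriction to a box meeting $\mathrm{dom}\,f$. If $\pi x$ is the vector of sums of $x$ over the classes of a partition of $V$, then the *aggregation* $\varphi(y)=\min\{f(x)\mid\pi x=y\}$ is M-convex.

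**(F2)** [17, Theorem 6.26] A point of $\mathrm{dom}\,f$ minimizes $f$ if no adjacent point has a smaller value.

**(F3)** [17, Theorem 6.42] The convex closure $\bar f$ agrees with $f$ on $\mathbf Z^V$. Each finite value $\bar f(\xi)$ is attained by a convex combination of integer points $x$ with $\|x-\xi\|_\infty<1$. In particular, chords of level sets are intervals.

**(F4)** [17, Chapter 8] The conjugate $f^\bullet(p)=\max_x\{\langle p,x\rangle-f(x)\}$ is submodular on $\mathbf R^V$.

**(F5)** [3, Theorems 2.30 and 3.14] For each $z\in\mathbf Z^V$, the matrix $(e^{-f(z+\chi_u+\chi_v)})_{u,v\in V}$ has at most one positive eigenvalue. If $\mathrm{dom}\,f\subseteq\mathbf Z_{\ge0}^V$, then $\sum_xe^{-f(x)}\prod_u s_u^{x(u)}/x(u)!$ is log-concave in $s>0$.

We also use the following isoperimetric inequality.

**(F6)** [14, Theorem 2.6] Let $W\ge0$ be log-concave on a convex body $K$, and let $K_1,K_2,K_3$ be a measurable partition of $K$. In any Euclidean metric,
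$$\int_{K_3}W\ge\frac{\mathrm{dist}(K_1,K_2)}{\mathrm{diam}\,K}\min\Big\{\int_{K_1}W,\ \int_{K_2}W\Big\}.$$

For $x\in\mathrm{dom}\,f$, let $\partial f(x)$ be the set of $p$ such that $x$ minimizes $f[-p]$. Put $c_{uv}=f(x-\chi_u+\chi_v)-f(x)$.

**Lemma 4.** *The set $\partial f(x)$ is closed under coordinatewise minimum and maximum. For every $\gamma\ge0$ it contains the vectors*
$$p^\circ(v)=\min_uc_{uv},\qquad p^u(v)=\min\{c_{uv},\ p^\circ(v)+\gamma\}\quad(u\in V).$$
*Consequently $c_{uv}=\sup\{p(v)-p(u)\mid p\in\partial f(x)\}$.*

*Proof.* By (F2), $\partial f(x)$ is defined by the inequalities $p(w)\le p(v)+c_{vw}$. Applying (M-EXC) to $x-\chi_u+\chi_v$ and $x-\chi_v+\chi_w$ gives $c_{uw}\le c_{uv}+c_{vw}$. All assertions follow. ∎

The next lemma is a discrete counterpart of an exchange property with explicit step length for continuous variables [19].

**Lemma 5.** *Let $a,b\in\mathrm{dom}\,f$, let $r$ be a root, and let $k$ be an integer with $\|a-b-kr\|\le k/6$. Then $f(a-jr)+f(b+jr)\le f(a)+f(b)$ for all integers $0\le j\le k/3$.*

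*Proof.* Write $r=\chi_u-\chi_v$ and $a-b=kr+s$. By iteration, it suffices to prove the inequality for $j=1$ under the weaker assumption $k>2\|s\|$.

Apply (M-EXC) repeatedly with the element $u$, until its partner is $v$. Any other partner $w$ is used at most $|s(w)|$ times, so $u$ stays in the positive support of the difference. We obtain a nonnegative integer combination $d$ of the roots $\chi_u-\chi_w$ $(w\ne u,v)$ with
$$f(a-d-r)+f(b+d+r)\le f(a-d)+f(b+d)<+\infty.$$
Now apply (M-EXC) with the element $v$ to the pairs $(b,\,b+d+r)$ and $(a-d-r,\,a)$. The only possible partner is $u$, so
$$f(b+r)+f(b+d)\le f(b)+f(b+d+r),$$
$$f(a-r)+f(a-d)\le f(a)+f(a-d-r).$$
Add the three inequalities. ∎

**Lemma 6.** *Let $\varphi$ be an aggregation of $f$, and let $x\in\mathrm{dom}\,f$ attain $\varphi(\pi x)$. For each $y\in\mathrm{dom}\,\varphi$, some $x'$ attaining $\varphi(y)$ satisfies $\|x'-x\|\le n\|y-\pi x\|$.*

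*Proof.* Since $\varphi$ is M-convex, we can go from $\pi x$ to $y$ inside $\mathrm{dom}\,\varphi$ by $\|y-\pi x\|/2$ exchanges. So assume that $y$ is adjacent to $\pi x$. Let $\varphi'$ be the aggregation of the restriction of $f$ to $x+[-1,1]^V$.

We have $q\in\partial\varphi(\pi x)$ if and only if $x$ minimizes $f-\langle q,\pi(\cdot)\rangle$. By (F2), this is also equivalent to $q\in\partial\varphi'(\pi x)$. Since $\varphi'(\pi x)=\varphi(\pi x)$, Lemma 4 gives $\varphi'(y)=\varphi(y)$. ∎

The next two statements are proved in the Appendix.

**Lemma 7.** *Suppose $\mathrm{dom}\,f$ lies in a box of side $R\ge1$, and put $\mu=e^{-f}$. If $S\subseteq\mathrm{dom}\,f$ has half of the total mass of $\mu$, then*
$$\mu(\mathrm{dom}\,f)\le12nR^2\sum_{x\in S}\ \sum_{x'\notin S\text{ adjacent to }x}\mu(x').$$

**Theorem 8.** *Suppose $L=\mathrm L(f,\alpha)$ lies in a box of side $R\ge1$. For every $g:L\to\mathbf R$,*
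$$\min_{a\in\mathbf R}\sum_{x\in L}(g(x)-a)^2\le(nR)^{O(1)}\sum_{\{x,x'\}\subseteq L\text{ adjacent}}(g(x)-g(x'))^2.$$
*If $\mathrm{dom}\,f\subseteq\{0,1\}^V$, the factor can be taken to be $O(n^9)$.*

Given $A\subseteq L$, call $x,x'\in L$ *opposite* if exactly one of them lies in $A$. Choose one integer $\tau$ for each direction. In a chord, each point of the minority side lies in at most two pairs at step $\tau$. Hence, summing over all directions $r$,
$$\#\{\text{opposite pairs }\{x,x+\tau r\}\subseteq L\}\le2\,\partial_L(A).\tag1$$

**Lemma 9.** *Let $s\ge1$ be an integer. Let $J\ge0$ be a matrix on $L\times L$ with row and column sums at most $1$, such that $J(x,x')=0$ when $\|x-x'\|>s$. Then the sum of $J$ over opposite pairs is at most $(ns)^{O(1)}\partial_L(A)$.*

*Proof.* A randomly shifted grid of boxes with $2s$ points per side separates a pair in the support of $J$ with probability at most $1/2$. So for some grid, half of the sum comes from pairs in a common box. Each such pair contains a point on the minority side of its box.

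The part of $L$ in a box is again a level set. By Theorem 8, its number of minority points is at most $(ns)^{O(1)}$ times its number of adjacent opposite pairs. Now use (1). ∎

We now prove Theorem 2. Adding coordinates fixed at zero does not change $\partial_L$, so we assume that $n$ exceeds a large absolute constant. We write $X\lesssim Y$ for $X\le n^{O(1)}Y$. The main step is the case of balanced cuts.

**Proposition 10.** *If $\min\{|A|,|L\setminus A|\}\ge|L|/(16n)$, then $|L|\lesssim\partial_L(A)$.*

To deduce Theorem 2, first note that any finite set with at least two points can be split by a coordinate hyperplane into two parts, each containing a fraction at least $1/(8n)$ of the points. Indeed, two independent uniform points differ in some fixed coordinate $u$ with probability at least $1/(2n)$. If $a$ is a median of that coordinate, then $\{x(u)<a\}$ or $\{x(u)>a\}$ has probability in $[1/(8n),1/2]$.

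Let $0<|A|\le|L|/2$. Starting from $L$, split in this way every piece in which $A$ has density strictly between $0$ and $1/(16n)$. Each final piece $L'$ that meets $A$ is a level set in which $A$ has density in $[1/(16n),1/2]$. Summing over these pieces,
$$|A|\le\sum|L'|\lesssim\sum\partial_{L'}(A\cap L')\le\partial_L(A).$$

It remains to prove Proposition 10.

### The shape of the level set

If $\alpha=\min f$, increase $\alpha$ slightly without changing $L$. After translating and rescaling, we may assume
$$f(0)=\min f=0,\qquad L=\mathrm L(f,1).$$
Then $\mathrm{dom}\,f$ lies in $\Lambda=\{\xi\in\mathbf R^V\mid\xi(V)=0\}$.

For $e=\{u,v\}$, let $\ell_e$ be the largest integer $\ell\ge0$ such that $L$ contains $\ell(\chi_u-\chi_v)$ or $\ell(\chi_v-\chi_u)$. Choose the root $r_e=\pm(\chi_u-\chi_v)$ so that $\ell_er_e\in L$. Let $T$ be a spanning tree on $V$ of maximum $\ell$-weight. Every $\xi\in\Lambda$ has a unique expression $\xi=\sum_{e\in T}t_e(\xi)r_e$. Here $t_e(\xi)=\xi(S_e)$ for one side $S_e$ of the fundamental cut of $e$.

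**Claim 1:** $|t_e(x)|\le n^2\ell_e$ for $x\in L$ and $e\in T$.

Apply (M-EXC) to $x$ and the minimizer $0$, in either order. It shows that any nonzero coordinate of $x$ can be moved one unit toward zero, together with some coordinate of the opposite sign, without leaving $L$.

Let $S$ be a side of the cut with $x(S)=a>0$. Eliminate the positive coordinates outside $S$ and the negative ones inside $S$; this does not decrease $x(S)$. Next eliminate all positive coordinates but a largest one, $u\in S$. Finally eliminate all negative coordinates but a most negative one, $v\notin S$.

We arrive at $j(\chi_u-\chi_v)\in L$ with $j\ge a/n^2$. Since $e$ has maximum weight in its cut, $j\le\ell_e$. [End of Claim 1]

Put $\delta=n^{-4}$ and $Y=\{x-\chi_u\mid x\in L,\ u\in V\}$. For $y\in Y$ define $q^y\in[-\delta,0]^V$ by
$$q^y(u)=\theta(y+\chi_u),\qquad\text{where }\ \theta(x)=\min\{0,\ \max\{-\delta,\ f(x)-1\}\}.$$

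**Claim 2:** (a) If $p\in\partial f(x)$ and $q=(p\vee a)\wedge b$ for constants $a\le b$, then $\langle q,x\rangle\ge f^\bullet(q)\ge0$.

(b) For $x\in L$ and $y=x-\chi_u$, we have $\langle q^y,y\rangle\ge\langle q^y,x\rangle\ge f^\bullet(q^y)\ge0$.

(c) $\sum_{y\in Y}\langle q^y,y\rangle\le n\delta|L|$.

The function $f^\bullet$ is nonnegative, vanishes at $0$, and is invariant under adding constants to its argument. Apply (F4) to the pair $p$, $(p\wedge a)+(b-a)$, and to the pair $p\wedge b$, $a$. This gives
$$f^\bullet(p)+f^\bullet(p\wedge a)\ge f^\bullet(p-q)+f^\bullet(p\wedge b),\qquad f^\bullet(p\wedge b)\ge f^\bullet(q)+f^\bullet(p\wedge a).$$
Hence $f^\bullet(q)\le f^\bullet(p)-f^\bullet(p-q)\le\langle q,x\rangle$, which is (a).

For large $\gamma$, the vector $q^y$ is the truncation of $p^u+f(x)-1\in\partial f(x)$ to $[-\delta,0]$. Since $q^y(u)\le0$, (b) follows from (a).

Finally,
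$$\sum_{y\in Y}\sum_uq^y(u)(y(u)+1)=\sum_x\theta(x)\,x(V)=0.$$
So the sum in (c) equals $-n\sum_x\theta(x)\le n\delta|L|$. [End of Claim 2]

Let $H=\{e\in T\mid\ell_e\ge n^{96}\}$ be the set of *long* edges, and put $k_e=\lfloor n^{-11}\ell_e\rfloor\ge n^{85}$ for $e\in H$. Call $x$ *deep* if $f(x)\le1-\delta$ and $x\pm k_er_e\in L$ for all $e\in H$. Call $x\in L$ *good* if it is deep or adjacent to a deep point.

**Claim 3:** At most $3n^{-2}|L|$ points of $L$ are not good.

Let $e\in H$ and $r_e=\chi_u-\chi_v$. Since $\ell_er_e\in L$, we have $f^\bullet(q)\ge\ell_e(q(u)-q(v))-1$. On each line in direction $r_e$ that meets $\mathrm L(f,1-\delta)$, the function $\theta$ rises from $-\delta$ to $0$. Its increments are $\theta(x+r_e)-\theta(x)=q^y(u)-q^y(v)$ with $y=x-\chi_v$. By Claim 2 and $|Y|\le n|L|$, the number of such lines is at most
$$\frac1{\delta\ell_e}\sum_{y\in Y}(f^\bullet(q^y)+1)\le\frac{2n|L|}{\delta\ell_e}.$$
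On each line, at most $2k_e$ points $x\in L$ fail to have both $x\pm k_er_e\in L$. So at most $4n^{-5}|L|$ points of $\mathrm L(f,1-\delta)$ are not deep. At most $4n^{-3}|L|$ points are equal or adjacent to one of them.

Any other point $x\in L$ that is not good has $f(x-\chi_u+\chi_v)>1-\delta$ for all $u,v$. Put $b=1-f(x)\ge0$. For large $\gamma$ we then have $q^{x-\chi_u}=(p^u\wedge b)-b$.

The function $p\mapsto\langle p\wedge b,x\rangle$ is modular, and it is nonnegative on the lattice $\partial f(x)$ by Claim 2(a). It is therefore subadditive under $\wedge$. Since $\bigwedge_up^u=p^\circ\le0$ and $p^\circ\in\partial f(x)$,
$$\tfrac12\le f(x)\le\langle p^\circ,x\rangle\le\sum_u\langle q^{x-\chi_u},x\rangle\le\sum_u\langle q^{x-\chi_u},x-\chi_u\rangle.$$
Each $y$ arises from at most $n$ points $x$. By Claim 2(c), there are at most $2n^2\delta|L|=2n^{-2}|L|$ such points. [End of Claim 3]

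### A log-concave model

Partition $V$ into the components of $(V,H)$, say $m$ of them, and let $\pi\xi$ be the vector of component sums. Put $t(\xi)=(t_e(\xi))_{e\in H}$. The pair $(\pi\xi,t(\xi))$ is a coordinate system on $\Lambda$ in which integer points correspond exactly to integer coordinates. We have
$$\|\pi\xi\|\le\|\xi\|,\qquad|t_e(\xi)|\le\|\xi\|,\qquad\|\xi\|\le2n\|\pi\xi\|+2\|t(\xi)\|.$$

Let $K\subseteq\Lambda$ be the set of points within $\ell_1$-distance $n^{53}$ of the convex hull of the deep points. Put $M=n^{100}$. By Claim 1,
$$\|\pi\xi\|\le M/4,\qquad|t_e(\xi)|\le2n^2\ell_e\quad(e\in H)\qquad(\xi\in K\cup L).\tag2$$

For real $z>-M$ and integer $y\ge-M$, both with coordinate sum zero, define the multinomial probability
$$\kappa(z,y)=(mM)!\prod_{i=1}^m\frac1{(M+y_i)!}\Big(\frac{M+z_i}{mM}\Big)^{M+y_i}.$$
Put $\kappa(z,y)=0$ for other $z,y$. For an integer point $x$, let $\kappa_\xi(x)=\kappa(\pi\xi,\pi x)$ if $t(x)=\lfloor t(\xi)\rfloor$, and $\kappa_\xi(x)=0$ otherwise.

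By Dirichlet's integral, $\int_\Lambda\kappa_\xi(x)\,d\xi$ is the same for all $x\in L$. We normalize Lebesgue measure so that it equals $1$.

Under the density $\xi\mapsto\kappa_\xi(x)$, the vector $(M+\pi\xi)/(mM)$ has the Dirichlet distribution with parameters $M+(\pi x)_i+1$. So the mean of $\pi\xi$ is within distance $1$ of $\pi x$, and the variances of its coordinates sum to at most $mM$. The expectation of $\|\pi\xi-\pi x\|$ is thus at most $2n^{51}$. Markov's inequality gives
$$\int_{\|\xi-x\|\le n^{53}-2}\kappa_\xi(x)\,d\xi\ge\frac12\qquad(x\in L).\tag3$$

For $p\in\mathbf R^H$, let $\varphi_p(y)=\min\{f(x)-\langle p,t(x)\rangle\mid\pi x=y\}$. This function is M-convex by (F1). For $\xi\in K$ with coordinates $(z,t)$, define
$$W(\xi)=\inf_{\beta\ge0,\ p\in\mathbf R^H}\ \sum_{y\in\mathrm{dom}\,\varphi_p}\kappa(z,y)\exp\big(\beta(1+\|p\|-\langle p,t\rangle-\varphi_p(y))\big).$$
For fixed $\beta$ and $p$, the sum is log-concave in $(z,t)$ by (F5). Hence $W$ is log-concave on $K$.

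If the point with coordinates $(y,\lfloor t\rfloor)$ lies in $L$, the exponent for $y$ is nonnegative. Therefore
$$\sum_{x\in L}\kappa_\xi(x)\le W(\xi).\tag4$$

The key estimate is a converse of (4) that survives long moves. Put $h_e=n^{-27}\ell_e\ge n^{69}$ for $e\in H$, and
$$U=\{\eta\in\Lambda\mid\|\pi\eta\|_\infty\le n^{-2},\ |t_e(\eta)|\le h_e\ (e\in H)\}.$$
Call $x$ *robust* if $x+\sum_{e\in H}\tau_er_e\in L$ for all integers $|\tau_e|\le3h_e$. Let $N(\xi)$ be the sum of $\kappa_\xi(x)$ over the robust points $x$ with $\|\pi x-\pi\xi\|\le n^{57}$.

**Claim 4:** For $\xi\in K$ and $\eta\in U$, we have $N(\xi+\eta)>0$ and $W(\xi)\lesssim N(\xi+\eta)$.

Let $\xi$ have coordinates $(z,t)$. Take $\xi_0$ in the convex hull of the deep points with $\|\xi-\xi_0\|\le n^{53}$. Then
$$0\le\bar f(\xi_0)\le1-\delta,\qquad\bar f(\xi_0\pm k_er_e)\le1\quad(e\in H).$$
Write a subgradient of $\bar f$ at $\xi_0$ as $\langle q,\pi(\cdot)\rangle+\langle p,t(\cdot)\rangle$. Then $|p_e|\le1/k_e$, so $\|p\|\le n^{-84}$.

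By (F3), there is an integer point $x_0$ with $\|x_0-\xi_0\|\le n$ and $f(x_0)\le1-\delta$ that minimizes $f$ minus this subgradient. In particular, $x_0$ attains $\varphi_p(\pi x_0)$. Put
$$\psi(y)=\varphi_p(y)+\langle p,t\rangle,\qquad\Phi(a)=\inf_{\beta\ge0}\sum_{y\in\mathrm{dom}\,\psi}\kappa(z,y)e^{\beta(a-\psi(y))}.$$

*Step 1: lowering the level.* The function $\Phi$ is log-concave, nondecreasing and at most $1$. Also $\Phi(1+\|p\|)\ge W(\xi)$.

We have $\psi(\pi x_0)\le1-\delta/2$ and $\|\pi x_0-z\|\le2n^{53}$. The method of types, with relative entropy bounded by the $\chi^2$-divergence, gives
$$\kappa(z,y)\ge(mM+1)^{-m}\exp\Big(-\sum_i\frac{(y_i-z_i)^2}{M+z_i}\Big).$$
Hence $\Phi(1-\delta/2)\ge\kappa(z,\pi x_0)\ge e^{-n^7}$.

The number $a=1-n^{-12}$ is a convex combination of $1-\delta/2$ and $1+\|p\|$, with weight at most $4n^{-8}$ on the former. Therefore
$$\Phi(a)\ge\max\{W(\xi)/2,\ e^{-n^7}\}.\tag5$$

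*Step 2: reversing the Chernoff bound.* Let $S=\{y\ge-M\mid\psi(y)\le a\}$, which contains $\pi x_0$. We show that $\Phi(a)\lesssim\kappa(z,S)$.

Put $\mu_\beta=\kappa(z,\cdot)e^{\beta(a-\psi)}$ on $\mathrm{dom}\,\psi$. If $S$ has at least half of the mass of $\mu_0$, then $\Phi(a)\le2\kappa(z,S)$.

Otherwise, by continuity, $S$ has exactly half of the mass of $\mu_\beta$ for some $\beta>0$. The function $-\log\mu_\beta$ is M-convex, and its domain lies in a box of side $mM$. Outside $S$ we have $\mu_\beta\le\kappa(z,\cdot)$. By (2), $\kappa(z,y')\le2mM\kappa(z,y)$ for $y\in S$ and $y'$ adjacent to $y$. Lemma 7 now bounds the total mass of $\mu_\beta$, and hence $\Phi(a)$, by $n^{O(1)}\kappa(z,S)$.

By Hoeffding's inequality, the points with $\|y-z\|>n^{56}$ have $\kappa(z,\cdot)$-mass at most $e^{-n^9}$. This is negligible by (5). So $S'=\{y\in S\mid\|y-z\|\le n^{56}\}$ satisfies $\Phi(a)\lesssim\kappa(z,S')$.

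*Step 3: lifting to robust points.* Let $y\in S'$. By Lemma 6, $\varphi_p(y)$ is attained at a point $x$ within distance $3n^{57}$ of both $\xi$ and $\xi_0$. Then
$$f(x)=\psi(y)+\langle p,t(x)-t\rangle\le1-n^{-12}/2.$$

By (F3), there is a point of $L$ within distance $n$ of each point $\xi_0\pm k_er_e$. Apply Lemma 5 to it and to $x$. As $f\ge0$, we get
$$f(x\pm j_er_e)\le2,\qquad j_e=\lfloor k_e/3\rfloor\ge n^{-12}\ell_e.$$
For integers $|\tau_e|\le5h_e$, convexity of $\bar f$ gives
$$f\Big(x+\sum_{e\in H}\tau_er_e\Big)\le f(x)+2\sum_{e\in H}|\tau_e|/j_e\le f(x)+10n^{-14}\le1.$$

The point with coordinates $(y,\lfloor t(\xi+\eta)\rfloor)$ differs from $x$ by at most $2h_e$ in each $t_e$. It is therefore robust. Finally, $\kappa(z+\pi\eta,y)\ge\kappa(z,y)/2$, because each of the $mM$ linear factors changes by a relative amount at most $2n^{-2}/M$. Thus $N(\xi+\eta)\ge\kappa(z,S')/2$, and the claim follows from (5). [End of Claim 4]

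### Balanced cuts

For $\xi\in K+U$, let $\rho_\xi$ be the probability measure obtained by normalizing the terms of $N(\xi)$. For $\xi\in K$, let $\sigma_\xi$ be the average of $\rho_{\xi+\eta}$ over uniform $\eta\in U$. Claim 4 gives
$$W(\xi)\rho_{\xi+\eta}(x)\lesssim\kappa_{\xi+\eta}(x)\qquad(\xi\in K,\ \eta\in U).\tag6$$

**Claim 5:** Fix $\eta'\in U$. Let $(\lambda_\xi)_{\xi\in K}$ be a measurable family of measures on $L$ with $\lambda_\xi(L)\le W(\xi)$ and $\lambda_\xi\lesssim\kappa_{\xi+\eta'}$. Suppose $\lambda_\xi$ is supported on points $x'$ with $\|\pi x'-\pi(\xi+\eta')\|\le n^{57}$. Then
$$\int_K\big(\sigma_\xi(A)\lambda_\xi(L\setminus A)+\sigma_\xi(L\setminus A)\lambda_\xi(A)\big)\,d\xi\lesssim\partial_L(A).$$

Fix $\eta\in U$ and put $J(x,x')=\int_K\rho_{\xi+\eta}(x)\lambda_\xi(x')\,d\xi$. By (6) and the assumptions, the row and column sums of $J$ are $\lesssim1$.

Let $\tau=\lfloor t(\eta')-t(\eta)\rfloor$ and $x''=x+\sum_{e\in H}\tau_er_e$. The vector $\tau$ does not depend on $\xi$. If $J(x,x')>0$, then $x$ is robust and $\|x''-x'\|\le n^{59}$.

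By robustness, we can go from $x$ to $x''$ inside $L$ by adding one term $\tau_er_e$ at a time. So by (1), at most $2\partial_L(A)$ robust points $x$ are opposite to $x''$. Their contribution to $J$ is $\lesssim\partial_L(A)$.

By Lemma 9, the pairs in which $x''$ is opposite to $x'$ also contribute $\lesssim\partial_L(A)$. Every opposite pair $(x,x')$ is of one of these two kinds. Now average over $\eta$. [End of Claim 5]

Let
$$K_1=\{\xi\in K\mid\sigma_\xi(A)\ge2/3\},\qquad K_2=\{\xi\in K\mid\sigma_\xi(A)\le1/3\},$$
and let $K_3$ be the rest of $K$. Apply Claim 5 to $\lambda_\xi=W(\xi)\rho_{\xi+\eta'}$ and average over $\eta'$. This gives $\int_KW\sigma_\xi(A)\sigma_\xi(L\setminus A)\,d\xi\lesssim\partial_L(A)$, and so
$$\int_{K_3}W\lesssim\partial_L(A).\tag7$$

Next take $\eta'=0$, and let $\lambda_\xi$ be the restriction of $\kappa_\xi$ to the good points $x$ with $\|\xi-x\|\le n^{53}-2$. By (4), Claim 5 applies. Each of $A$ and $L\setminus A$ has at least $|L|/(32n)$ good points, by Claim 3. For a good point $x$, the ball in (3) lies in $K$. Hence
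$$\frac{|L|}{64n}\le\int_K\lambda_\xi(A)\,d\xi\le\int_{K_1}W+3\int_K\sigma_\xi(L\setminus A)\lambda_\xi(A)\,d\xi.$$
The symmetric inequality holds for $K_2$. Therefore
$$|L|\lesssim\min\Big\{\int_{K_1}W,\ \int_{K_2}W\Big\}+\partial_L(A).\tag8$$

Use the Euclidean metric of the coordinates $(\pi\xi/M,\ (t_e(\xi)/\ell_e)_{e\in H})$. By (2), $\mathrm{diam}\,K\lesssim1$. The symmetric convex set $U$ contains a ball of radius $n^{-102}$.

If two points are at distance $sn^{-102}$ with $s<1$, their translates of $U$ intersect in a set containing a translate of $(1-s)U$. So the two values of $\sigma_\xi(A)$ differ by at most $ns$. It follows that $\mathrm{dist}(K_1,K_2)\ge n^{-103}/3$.

Now (F6), (7) and (8) give $|L|\lesssim\partial_L(A)$. This proves Proposition 10 and Theorem 2. ∎

**Proof of Corollary 3.** (i) We have $|C\cap A||C\setminus A|/|C|\ge\frac12\min\{|C\cap A|,|C\setminus A|\}$. So hit-and-run has conductance at least $n^{-c-2}$. Its transition matrix is an average of orthogonal projections, hence symmetric and positive semidefinite. The assertions follow from Cheeger's inequality [23].

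(ii) Chords are intervals, so one step needs $O(\log(R+2))$ oracle calls by binary search. The same holds for the intersection of $L$ with a box, which is again a level set.

Start from $x_0+[-R,R]^V$ and repeatedly bisect a side of the current box. Use samples to select a half that, with high probability, contains at least a third of the current points. Estimate this fraction from fresh samples, and use a sample in that half as the next starting point. After $O(n\log(R+2))$ stages the box is a single point. The product of the estimated fractions then approximates $1/|L|$, and polynomially many samples per stage suffice. ∎

**Remark 1.** On $\{0,1\}^V$, expansion characterizes M-convexity. Suppose $\emptyset\ne\mathrm{dom}\,f\subseteq\{0,1\}^V$ and every $\mathrm L(f[p],\alpha)$ satisfies the inequality of Theorem 2. Each edge of the regular subdivision induced by $f$ is a two-point set $\arg\min f[p]$, so its ends are adjacent. By [9], $\mathrm{dom}\,f$ and all sets $\arg\min f[p]$ are then base families of matroids. Hence $f$ is M-convex by [16, Theorem 4.4]. □

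**Remark 2.** The exponent $c$ given by this proof is very large, and we have not tried to reduce it. For the special cases in [1, 15], the bounds proved there are better. □

## Appendix: Proofs of Lemma 7 and Theorem 8

A *Gibbs measure* is a function $\mu=e^{-F}$, where $F$ is M-convex with finite domain. A *form* is a real array $\omega=(\omega_y(u))$ indexed by $y\in\mathbf Z^V$ and $u\in V$. For a function $g$, put $(dg)_y(u)=g(y+\chi_u)$. Define
$$\mathrm{Var}_\mu(g)=\min_{a\in\mathbf R}\sum_x\mu(x)(g(x)-a)^2,$$
$$\|\omega\|_\mu^2=\sum_y\min_{a\in\mathbf R}\sum_u\mu(y+\chi_u)(\omega_y(u)-a)^2,$$
$$\mathrm{curl}_\mu(\omega)=\sum_z\min_{s\in\mathbf R^V}\frac14\sum_{u,v}\mu(z+\chi_u+\chi_v)\big(\omega_{z+\chi_u}(v)-\omega_{z+\chi_v}(u)+s_u-s_v\big)^2.$$
All three quantities are monotone and homogeneous in $\mu$. Also $\mathrm{curl}_\mu(\omega+dg)=\mathrm{curl}_\mu(\omega)$.

**Lemma 11.** *Let $\mu$ be a Gibbs measure supported in a box of side $R\ge1$, and put $\Gamma=3nR^2$. For all $g$ and $\omega$,*
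$$\mathrm{Var}_\mu(g)\le\Gamma\|dg\|_\mu^2,\qquad\min_h\|\omega-dh\|_\mu^2\le\Gamma\,\mathrm{curl}_\mu(\omega).$$

*Proof.* Take the box to be $[0,R]^V$. Put $a=1/(nR^2)\le1/2$ and $\nu(x)=\mu(x)\exp(-a\sum_ux(u)^2)$. Since $\mu/e\le\nu\le\mu$, it suffices to prove both inequalities for $\nu$ with constant $1/a$.

Subtracting a constant from each $\omega_y$, assume $\sum_u\nu(y+\chi_u)\omega_y(u)=0$. The adjoint of $d$ is then $d^*\omega(x)=\sum_u\omega_{x-\chi_u}(u)$. We show that
$$a\|\omega\|_\nu^2\le\sum_x\nu(x)(d^*\omega(x))^2+\mathrm{curl}_\nu(\omega).\tag9$$

Fix $z$. Put $B_{uv}=\nu(z+\chi_u+\chi_v)$ and $X_{uv}=\omega_{z+\chi_u}(v)$, and assume $B\ne0$. With $b=e^{2a}-1$, the matrix $\tilde B=B+b\,\mathrm{diag}(B)$ is congruent to the matrix in (F5). So it has at most one positive eigenvalue.

Use the inner product $\langle X,X'\rangle=\sum B_{uv}X_{uv}X'_{uv}$, with norm $|\cdot|$. Write $X=S+Q+E$, where $S$ is the symmetric part and $Q$ is the orthogonal projection of the antisymmetric part onto the matrices $((s_v-s_u)/2)_{u,v}$. Then $|E|^2$ is the $z$-term of $\mathrm{curl}_\nu(\omega)$.

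Let $s$ represent $Q$. Add a constant to $s$ so that $\mathbf 1^\top\tilde Bs=0$. As $\mathbf 1^\top\tilde B\mathbf 1>0$, this forces $s^\top\tilde Bs\le0$.

Put $P_{uv}=(s_u+s_v)/2$. The rows of $X$ are centered and $(P-Q)_{uv}=s_u$, so $\langle X,P-Q\rangle=0$. That is, $\langle S,P\rangle=|Q|^2$. Also $|P|^2-|Q|^2=s^\top Bs$. Hence
$$\begin{aligned}\langle X,X^\top\rangle+|E|^2&=|S|^2-|Q|^2=|S-P|^2-s^\top Bs\\&\ge\sum_uB_{uu}\big((X_{uu}-s_u)^2+bs_u^2\big)\ge\frac b{1+b}\sum_uB_{uu}X_{uu}^2.\end{aligned}$$
We have $b/(1+b)\ge a$. Summing over $z$ gives (9).

Taking $\omega=dg$ in (9) shows that the nonzero eigenvalues of $d^*d$ are at least $a$. Its kernel consists of the constants, since the support is connected by exchanges. This gives the first inequality. For the second, choose $h$ with $d^*(\omega-dh)=0$ and apply (9) to $\omega-dh$. ∎

Lemma 7 follows by taking $g=1_S$, whose variance is $\mu(\mathrm{dom}\,f)/4$. In $\|dg\|_\mu^2$, choose the constant $1$ for those $y$ with some $y+\chi_u\in S$, and $0$ for the others.

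**Proof of Theorem 8.** First assume $\mathrm{dom}\,f\subseteq\{0,1\}^V$, so that $\Gamma=3n$. Let $\mathcal E$ be the sum on the right-hand side of the theorem. Extend $g$ by zero outside $L$.

Let $L_z=L\cap\{z+\chi_u+\chi_v\mid u,v\in V\}$. Let $o_z=(\max_{L_z}g-\min_{L_z}g)^2$, with $o_z=0$ if $L_z$ is empty. By Theorem 1, two distinct points of $L_z$ are adjacent or have a common neighbor in $L_z$. An adjacent pair lies in at most $n$ sets $L_z$. Hence $c(x)=\sum_{u,v}o_{x-\chi_u-\chi_v}$ satisfies
$$\sum_xc(x)\le2n^3\mathcal E.\tag{10}$$

For each $y$, let $g_y$ be the value of $g$ at some point of $L$ of the form $y+\chi_u$. Put $g_y=0$ if there is no such point. Define $\omega_y(u)=g_y$ if $y+\chi_u\notin L$, and $\omega_y(u)=0$ otherwise.

**Claim 1:** For every Gibbs measure $\mu$,
$$\mathrm{curl}_\mu(\omega)\le\sum_{x\notin L}\mu(x)c(x),\qquad\|\omega+dg\|_\mu^2\le\sum_{x\in L}\mu(x)c(x).$$

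If $L_z$ is empty, the $z$-term of the curl vanishes. Otherwise, consider the rows $u$ in which no point $z+\chi_u+\chi_v$ lies in $L$, and use $s_u$ to add a value of $g$ on $L_z$ to each of them. Every entry is then zero if its point lies in $L$, and is a value of $g$ on $L_z$ if not. This gives the first bound.

For the second bound, choose the constant $g_y$ for each $y$. [End of Claim 1]

For each Gibbs probability measure $\mu$, fix a minimizer $h_\mu$ of $\|\omega-dh\|_\mu$ with $\mathbf E_\mu h_\mu=0$. For a probability measure $\rho\le2\mu$, put $[\mu,\rho]=\mathbf E_\rho h_\mu$.

A *cell* of depth $j$ is a set that meets $L$ and is obtained from $\mathrm{dom}\,f$ by fixing the first $j$ coordinates. For a cell $Q$ and $0\le\beta<\infty$, let $\mu_\beta$ be the probability measure on $Q$ proportional to $e^{-\beta f}$. Let $\mu_\infty$ be uniform on the minimizers of $f$ in $Q$. Since $f\le\alpha$ on $L$ and $f>\alpha$ outside $L$,
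$$\mu_\beta(x)\le1/|L\cap Q|\qquad(x\notin L).\tag{11}$$

The sum $\sum_{x\in Q}e^{-\beta(f(x)-\min_Qf)}$ is nonincreasing in $\beta$ and lies in $[1,2^n]$. So we can fix a *schedule* $0=\beta_0<\dots<\beta_k=\infty$, with $k\le n+1$, in which each step at most halves this sum. Then $\mu_{\beta'}\le2\mu_\beta$ whenever $\beta_i\le\beta\le\beta'\le\beta_{i+1}$. Define
$$m_Q=\mathbf E_{\mu_0}g-\sum_{i<k}[\mu_{\beta_i},\mu_{\beta_{i+1}}].$$
If $Q=\{x\}$, then $m_Q=g(x)$.

**Claim 2:** If $Q'\subseteq Q$ are cells of consecutive depths, then $(m_Q-m_{Q'})^2=O(n^2\Gamma^2\varepsilon)$, where $\varepsilon=\sum_{x\in Q}c(x)/|L\cap Q'|$.

Write $\approx$ for equality up to $O(\Gamma\sqrt\varepsilon)$. Call a Gibbs probability measure on $Q$ *admissible* if it is at most $1/|L\cap Q'|$ at each point outside $L$. By Claim 1 and Lemma 11, an admissible $\mu$ satisfies $\|\omega-dh_\mu\|_\mu^2\le\Gamma\varepsilon$.

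Let $\mu,\rho,\sigma$ be admissible with $\rho\le2\mu$ and $\sigma\le2\rho$. Then $\|d(h_\mu-h_\rho)\|_\rho^2\le6\Gamma\varepsilon$, so $\mathrm{Var}_\rho(h_\mu-h_\rho)\le6\Gamma^2\varepsilon$. Comparing the means of $h_\mu-h_\rho$ under $\sigma$ and $\rho$ gives
$$\mathbf E_\sigma h_\mu\approx[\mu,\rho]+[\rho,\sigma].\tag{12}$$

Let $\mu'_\beta$ be the measures belonging to $Q'$. By (11), both $\mu_\beta$ and $\mu'_\beta$ are admissible. By (12), inserting one point into a schedule changes $m_Q$ or $m_{Q'}$ by $O(\Gamma\sqrt\varepsilon)$. So we may use the common refinement of the two schedules, which has $O(n)$ steps.

The mixture $\nu_\beta=(\mu_\beta+\mu'_\beta)/2$ is also admissible. To see that it is a Gibbs measure, note that the indicator $\iota$ of $Q'$ is an affine function of one coordinate on $Q$. For finite $\beta$, the ratio $\nu_\beta/\mu_\beta$ depends only on $\iota$. The measure $\nu_\infty$ is supported on the minimizers of $f-(\min_{Q'}f-\min_Qf)\iota$ in $Q$, and its values there depend only on $\iota$.

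Put $D_\beta=[\nu_\beta,\mu_\beta]-[\nu_\beta,\mu'_\beta]$. For consecutive points $\beta<\beta'$ of the schedule, two applications of (12) give
$$[\nu_\beta,\mu_\beta]+[\mu_\beta,\mu_{\beta'}]\approx[\nu_\beta,\nu_{\beta'}]+[\nu_{\beta'},\mu_{\beta'}].$$
The same holds with $\mu'$ in place of $\mu$. Subtracting,
$$D_{\beta'}-D_\beta\approx[\mu_\beta,\mu_{\beta'}]-[\mu'_\beta,\mu'_{\beta'}].\tag{13}$$

The measure $\nu_\infty$ is supported in $L$, where $\omega$ vanishes. So $h_{\nu_\infty}=0$ on its support, and $D_\infty=0$.

The measure $\nu_0$ is at most $1/|L\cap Q'|$ everywhere, so $\|\omega+dg\|_{\nu_0}^2\le\varepsilon$ by Claim 1. By Lemma 11, $\mathrm{Var}_{\nu_0}(h_{\nu_0}+g)=O(\Gamma^2\varepsilon)$. Hence $-D_0\approx\mathbf E_{\mu_0}g-\mathbf E_{\mu_0'}g$.

Summing (13) over the schedule proves the claim. [End of Claim 2]

For each $x\in L$, telescope along the cells that contain $x$, and apply the Cauchy–Schwarz inequality. The cells of one depth are disjoint, and each has at most two children. By Claim 2 and (10),
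$$\sum_{x\in L}(g(x)-m_{\mathrm{dom}f})^2\le n\sum_{(Q,Q')}|L\cap Q'|(m_Q-m_{Q'})^2=O(n^4\Gamma^2)\sum_xc(x)=O(n^9)\mathcal E.$$

In the general case, restrict and translate $f$ so that $\mathrm{dom}\,f\subseteq[0,R]^V$, and put $N=2nR^2$. Replace each $u\in V$ by $2N$ binary coordinates. For a binary vector $\tilde x$, let $x(u)$ be the number of ones among the copies of $u$, minus $N$. Put $\tilde f(\tilde x)=f(x)$.

The function $\tilde f$ is M-convex. To check (M-EXC) for a copy of $u$, exchange it with another copy of $u$ if this is possible. Otherwise $x(u)>y(u)$, and (M-EXC) for $f$ supplies a partner.

Since $\binom{2N}{N+j}\ge(1-j^2/N)\binom{2N}N$, every $x\in L$ has between $Z/2$ and $Z$ preimages, where $Z=\binom{2N}N^n$. Each preimage has at most $(2N)^2$ neighbors above a given neighbor of $x$. The binary case, applied to $\tilde x\mapsto g(x)$, proves the theorem with the factor $O((nN)^9N^2)$. ∎
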